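# How Many Applications Does It Take? The Reduced Form of Simultaneous Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of simultaneous search starts from payoffs and finds the best portfolio of applications. We start from outcomes. Colleges admit independently, each with a chance strictly between zero and one that is the same for all students, and a student attends at most one. How many applications does it take to give each college a prescribed share of the students?

We answer this for every attainable vector of shares. One round robin rule minimizes the mean number of applications, the maximum number, and the expectation of every increasing convex cost of that number. This extends Border's theorem on reduced forms to a cap on participation. When admission chances are distinct, we list all the facets that the cap creates; they correspond to set partitions with marked blocks. For identical students paying a uniform application fee, we also find market-clearing tuitions in closed form. Colleges are not gross substitutes, and yet enlarging any one class weakly lowers all of these tuitions.

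## 1 Introduction

We pose and solve the problem dual to simultaneous search. Chade and Smith (2006) study a student who applies at once to several colleges, is admitted independently by each, and attends the best that takes her. Given her payoffs, their marginal improvement algorithm (MIA) finds the optimal portfolio. We fix instead the probability of ending up at each college, and ask for the fewest applications that deliver it. Students may randomize, and may choose among their offers in any way. As in the original problem, all applications count equally. All students face the same admission chances.

**Example 1.** A clearinghouse knows each college's admission rate and class size. How short can it make the application form and still fill every class?

**Example 2.** An economist sees admission rates and enrollments, but not preferences. What is the sharp lower bound on the number of applications sent?

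**Example 3.** A buyer can solicit only $n$ of her suppliers, each of whom is available with a known probability, independently. Which market shares can she promise them?

The answer is a simple recipe. Seat the students in a circle. Take the colleges from most to least selective, and let each recruit applicants along the circle from where the last one stopped, until it meets an explicit target. The number of laps is the least possible mean number of applications, and no student sends more than this number rounded up. The targets ensure that the offers can then be ranked so as to produce the desired enrollments exactly.

We draw two consequences. The first is a complete linear description of what a cap of $n$ applications allows. Edmonds' greedy algorithm optimizes over a polymatroid, and we describe the polytope over which the MIA optimizes. The second concerns prices. A higher tuition at one college can destroy the demand for another. Even so, the marginal application cost of every seat rises with every class size, so market-clearing tuitions move together.

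The closest work is of three kinds. With unlimited applications, the attainable enrollments are given by Edmonds (1970), or by the two-type case of Border's (1991, 2007) theorem. Che, Kim, and Mierendorff (2013) add constraints on what bidders receive. Our constraint is on how many take part.

With a cap, the literature has optimized given payoffs. Olszewski and Vohra (2016) study the Chade–Smith problem with linear programming methods, and Purohit, Gollapudi, and Raghavan (2019) treat its version with sequential offers. Work that needs the feasible set itself uses either one variable per list (Borodin and MacRury 2023), or a relaxation that can lose a factor $1-1/e$ (Epstein and Ma 2022). The MIA and the ellipsoid method already give a polynomial membership test (Grötschel, Lovász, and Schrijver 1981). We supply the minimum cost, the plan that attains it, and the facets, none of which we know to have been found before. Sato and Shirakawa (2026) ask what behavior is feasible in a different, sequential, search model.

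Finally, in the directed search equilibria of Galenianos and Kircher (2009) and Kircher (2009), a worker sends one application to each of several wage tiers. Our supporting payoffs adapt that idea to a finite set of distinct colleges.

Section 2 sets up the problem and Section 3 proves the key inequality. Section 4 gives the algorithm, Section 5 the facets, and Section 6 the prices. Longer proofs are in the appendix.

## 2 The Model and Two Benchmarks

**A. The Enrollment Problem.** The colleges are $N=\{1,\dots,N\}$. They admit independently, with chances
$$0<\alpha_1\le\dots\le\alpha_N<1 .$$
We call colleges with lower indices *harder*. Put $s_j=1/\alpha_j$ and $s_{N+1}=0$. For $S\subseteq N$, let $\rho(S)=\prod_{i\in S}(1-\alpha_i)$ be the chance that all of $S$ rejects. Write $[i,j]=\{i,\dots,j\}$ and $S^j=S\cap[1,j]$.

A *plan* draws a random portfolio $S$, independently of the admission decisions, and then selects at most one college in $S$ that admitted the student. Its *enrollment vector* $x$ gives the probability $x_i$ that $i$ is selected. One may equally think of a unit mass of students. Write $x(A)=\sum_{i\in A}x_i$. Our problem is to minimize $E|S|$ over plans with enrollment vector $x$.

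A *list* is an ordered portfolio, under which the student attends the first college that admits her. Our optimal plan will be a lottery over lists.

**B. Unlimited Applications.** A student rejected throughout $S\cap A$ does not enroll in $A$. So every plan obeys
$$1-x(A)\ \ge\ E\rho(S\cap A)\qquad\text{for all }A\subseteq N. \tag{1}$$
In particular $x$ lies in the *Border polytope*
$$\mathcal P=\{x\ge0:\ x(A)\le1-\rho(A)\text{ for all }A\subseteq N\}.$$
We use the following case of Edmonds' description of the vertices of a base polytope.

**Proposition (Edmonds 1970).** *Let the colleges in $B$ admit independently with chances $\beta_i$. Suppose $y\ge0$ satisfies $y(T)\le1-\prod_{i\in T}(1-\beta_i)$ for all $T\subseteq B$, with equality at $T=B$. Then $y$ is the enrollment vector of a lottery over orderings of $B$.*

**C. Sequential Applications.** A student who applies one college at a time, and stops at her first admission, sends $\sum_i s_ix_i$ applications on average, whatever her order. A simultaneous applicant also pays for applications she turns out not to need, and so the order matters.

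Under a hard cap of $n$, the sequential student is just using a lottery over lists of length at most $n$. Our results on caps therefore apply to her too.

**D. Consistency Checks on a Plan.** For $x\in\mathcal P$ and $j=0,\dots,N$, define the *targets*
$$r_j=\min_{A\supseteq[1,j]}\ \frac{1-x(A)}{\rho(A\setminus[1,j])}. \tag{2}$$
They are positive, and $r_0=1$.

**Lemma 1.** *(a) Every plan with enrollment vector $x$ has $E\rho(S^j)\le r_j$.*

*(b) $(1-\alpha_j)r_{j-1}\le r_j\le r_{j-1}$, and the last inequality is strict if $x_j>0$.*

*(c) Any minimizer $A$ in (2) consists of $[1,j]$ and those $i>j$ with $x_i(s_i-1)\ge1-x(A)$.*

*Proof.* For $A\supseteq[1,j]$ we have $\rho(S\cap A)\ge\rho(S^j)\rho(A\setminus[1,j])$. So (1) gives (a).

For (b), a set that attains $r_j$ also competes for $r_{j-1}$, with ratio $r_j/(1-\alpha_j)$. If $A$ attains $r_{j-1}$, then $A\cup\{j\}$ competes for $r_j$ with no larger numerator and no smaller denominator. One of these comparisons is strict if $x_j>0$.

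For (c), deleting $i\in A\setminus[1,j]$ cannot lower the ratio, which gives $x_i(s_i-1)\ge1-x(A)$. Adding $i\notin A$ cannot lower it either, which gives $x_is_i\le1-x(A)$, and hence $x_i(s_i-1)<1-x(A)$. $\square$

Call $x\ge0$ *ranked* if $x_j\le\alpha_j(1-x([1,j-1]))$ for all $j$. Such an $x$ can be produced by students who apply to each college independently, with suitable probabilities, and prefer harder colleges. Part (a) and the choice $A=[1,j]$ then give $r_j=1-x([1,j])$.

In general $r_j$ can be smaller. A large, easy college may need first claim on many students, which forces extra applications to the harder ones.

## 3 Rejection Chances Bound Portfolio Size

Say that $S$ *interlaces* $H$ if $|S\cap[j,N]|-|H\cap[j,N]|\in\{0,1\}$ for every $j$.

**Lemma 2 (Counting Inequality).** *For any two portfolios $S$ and $H$,*
$$|S|\ \ge\ |H|+\sum_{j=1}^N(s_j-s_{j+1})\left(1-\frac{\rho(S^j)}{\rho(H^j)}\right), \tag{3}$$
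*with equality if $S$ interlaces $H$.*

*Proof.* We construct payoffs under which $H$ is an optimal portfolio at a fee of one. Write $H=\{h_1>\dots>h_n\}$, and put $h_0=N$ and $h_{n+1}=1$. For $1\le k\le n+1$, call $[h_k,h_{k-1}]$ *tier $k$*. Let $m_k=1/\rho(\{h_k,\dots,h_n\})$ for $k\le n$, and $m_k=1$ for $k>n$. Put $V_k=m_1+\dots+m_k$, and
$$u^H_j=\min_{k\ge1}\,(V_{k-1}+m_ks_j). \tag{4}$$

Passing from $k$ to $k+1$ changes the minimand by $m_k(1-\alpha_{h_k}/\alpha_j)$ if $k\le n$, and by $1$ if $k>n$. So the minimum is attained at $k$ whenever $j$ is in tier $k$. If $h_k\le j<h_{k-1}$, then $j$ and $j+1$ are both in tier $k$, and $m_k=1/\rho(H^j)$. College $N$ is in tier 1. With $u^H_{N+1}=0$, it follows that
$$u^H_j-u^H_{j+1}=\frac{s_j-s_{j+1}}{\rho(H^j)}\qquad(j=1,\dots,N). \tag{5}$$
These payoffs weakly decrease in $j$, so the gross value of $S$ is
$$f(S)=\sum_j(u^H_j-u^H_{j+1})\,(1-\rho(S^j)).$$

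We claim that $f(S)\le V_{|S|}$. Let $|S|=k$, and let $i$ be the hardest member of $S$. By induction and (4),
$$f(S)=\alpha_iu^H_i+(1-\alpha_i)f(S\setminus\{i\})\le(\alpha_iV_{k-1}+m_k)+(1-\alpha_i)V_{k-1}=V_k .$$
Equality holds if, for each $k$, the $k$-th easiest member of $S$ is in tier $k$. This is so when $S$ interlaces $H$, and in particular $f(H)=V_n$.

Finally, $V_k-k\le V_n-n$, with equality for $k\ge n$. Hence $|S|-|H|\ge f(S)-f(H)$, with equality under interlacing. By (5), this is (3). $\square$

Inequality (3) is linear in the rejection chances $\rho(S^j)$. We can therefore average it over any plan and apply Lemma 1.

## 4 An Optimal Round Robin Algorithm

### 4.1 The Enrollment Problem Solved

Index the students by $\theta$, uniform on the circle $\mathbb R/\mathbb Z$. The *Round Robin Algorithm* (RRA) runs as follows.

**Step 0.** *Compute the targets (2), and set $Y_0=0$.*

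**Step $j$.** *Have the students in the arc $[Y_{j-1},Y_j)$, taken mod 1, apply to college $j$. Choose $Y_j\in[Y_{j-1},Y_{j-1}+1]$ so that $E\rho(S^j)=r_j$.*

**Output.** *Stop after Step $N$, and put $L(x)=Y_N$.*

As the arc grows from nothing to the whole circle, $E\rho(S^j)$ falls continuously and strictly from $r_{j-1}$ to $(1-\alpha_j)r_{j-1}$. By Lemma 1(b), $Y_j$ exists and is unique.

Student $\theta$ sends one application for each point of $\theta+\mathbb Z$ in $[0,L)$. So she sends $\lfloor L\rfloor$ or $\lceil L\rceil$, and the mean is $L$. The *pivot portfolio* is that of the student next in line when the algorithm stops, namely $\theta=L \bmod 1$.

**Theorem 1.** *Let $x\in\mathcal P$.*

*(a) The RRA portfolios can be randomly ordered into lists so that the enrollment vector is $x$.*

*(b) Every plan with enrollment vector $x$ has $E|S|\ge L(x)$. Moreover,*
$$L(x)=\max_{H\subseteq N}\left\{|H|+\sum_{j=1}^N(s_j-s_{j+1})\left(1-\frac{r_j}{\rho(H^j)}\right)\right\}, \tag{6}$$
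*and the pivot portfolio attains the maximum.*

*(c) Hence $x$ is attainable with at most $n$ applications per student if and only if $L(x)\le n$. The RRA plan minimizes $E\,C(|S|)$ for every increasing convex $C$.*

*Proof.* Part (a) is proved in the appendix.

For (b), average (3) over any plan with enrollment vector $x$. Since $s_j\ge s_{j+1}$, Lemma 1(a) shows that $E|S|$ is at least the right side of (6). The RRA portfolios have $E\rho(S^j)=r_j$, so the same averaging shows that $L$ is at least the right side of (6).

Now let $H$ be the pivot portfolio. For any student, $|S\cap[j,N]|$ counts the points of $\theta+\mathbb Z$ in $[Y_{j-1},L)$. It is thus $L-Y_{j-1}$ rounded down or up. For the pivot student these points are $L-1,L-2,\dots$, so
$$|H\cap[j,N]|=\lfloor L-Y_{j-1}\rfloor. \tag{7}$$
Every RRA portfolio therefore interlaces $H$. Averaging the equality case of (3) gives (6).

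For (c), extend $C$ linearly between integers. Any plan has $E\,C(|S|)\ge C(E|S|)\ge C(L)$ by Jensen's inequality, and the RRA attains $C(L)$. Likewise a cap of $n$ requires $L\le n$, and then the RRA respects it. $\square$

Computing $L(x)$ and the portfolios takes $O(N^2)$ arithmetic operations. After sorting by $x_i(s_i-1)$, Lemma 1(c) finds each target in one scan. Each Step $j$ scans a step function on the circle with at most $j$ pieces.

For an example, let $\alpha=(\frac14,\frac13,\frac12)$ and $x=(\frac18,\frac16,\frac14)$. This $x$ is ranked, and the RRA gives $Y=(\frac12,1,\frac{27}{16})$. Half the students apply to $\{1,3\}$, three sixteenths to $\{2,3\}$, and the rest to $\{2\}$. The pivot portfolio is $\{2\}$. Sequential search would use $1.5$ applications on average, against $L=1.6875$. Independent randomization would use about $1.78$, and would sometimes need all three.

For a vector that is not ranked, let $\alpha=(\frac14,\frac12)$ and $x=(\frac1{10},\frac12)$. Here $r_1=\frac45<1-x_1$ and $L=1.8$. Everyone lists the easy college first, and four fifths of the students add the hard one.

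**Related Algorithms.** Laying arcs around a circle is Madow's (1949) systematic sampling. There the arc lengths are given and any order will do. Here both the lengths and the order are part of the optimization. Lemma 1(c) is in the spirit of the threshold tests of Border's inequalities in Cai, Daskalakis, and Weinberg (2012).

### 4.2 Boundaries of the Round Robin

**A. Unequal Budgets.** Now let each student have her own cap, with a given distribution of caps. In this subsection only, suppose that every student attends the hardest college that admits her.

The *budget rule* visits colleges $1,\dots,N$ in turn. College $j$ recruits applicants until the mass of those who apply to it, and are rejected by all their harder colleges, is $s_jx_j$. It recruits students with more unused applications first, and draws at random among equals.

**Theorem 2.** *If all students prefer harder colleges, then $x\ge0$ is attainable under a given distribution of caps if and only if the budget rule never runs out of applicants.*

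This is an analogue, with rejection risk, of the theorem of Gale (1957) and Ryser (1957). Serving those with the most resources left also recalls Alaei (2014). We do not solve the problem that combines unequal caps with free choice among offers.

**B. Unequal Fees.** The RRA counts applications, and need not minimize their cost if fees differ. Let $\alpha_1=\alpha_2=\frac12$ and $x=(0.3,0.3)$. The RRA sends $0.6$ of the students to college 1 and $0.8$ to college 2. The reverse is also feasible, and is cheaper if college 2 has the higher fee.

## 5 Properties of the Attainable Set

Let $\mathcal P_n$ be the set of enrollment vectors attainable with at most $n$ applications. Maximizing a payoff $u\cdot x$ over $\mathcal P_n$ is the problem with a fixed sample size that the MIA solves. We now find the inequalities that cut $\mathcal P_n$ out of $\mathcal P$.

Partition the colleges into blocks, and call the hardest member of each block its *leader*. For a leader $\ell$, let $\ell^+$ be the next leader, with $\ell^+=N+1$ for the last. Let $C_\ell$ be the union of the blocks whose leaders are at most $\ell$.

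An *$n$-pattern* is such a partition together with a set $Q$ of $n-1$ colleges that contains every non-leader, but neither the first leader nor the last. Its inequality is
$$\sum_{\text{leaders }\ell}(s_\ell-s_{\ell^+})\left(1-\frac{1-x(C_\ell)}{\rho(Q\cap C_\ell)}\right)\le1. \tag{8}$$

**Theorem 3 (Border's Theorem with a Cap).** *Let $\alpha_1<\dots<\alpha_N$ and $1\le n<N$. Then $\mathcal P_n$ is the set of $x\in\mathcal P$ that satisfy (8) for every $n$-pattern. Each pattern defines a different facet of $\mathcal P_n$, so none can be omitted. The number of patterns is*
$$\sum_{b=2}^N\left\{{N\atop b}\right\}\binom{b-2}{N-n-1},$$
*where $\left\{{N\atop b}\right\}$ is the number of partitions of $N$ into $b$ blocks.*

For $n=1$ the only pattern gives $\sum_is_ix_i\le1$. For $n=2$ and $\alpha=(\frac14,\frac13,\frac12)$ there are four:

| Blocks | $Q$ | Inequality |
|---|---|---|
| $\{1\},\{2\},\{3\}$ | $\{2\}$ | $11x_1+9x_2+6x_3\le5$ |
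| $\{1,2\},\{3\}$ | $\{2\}$ | $2x_1+2x_2+x_3\le1$ |
| $\{1,3\},\{2\}$ | $\{3\}$ | $8x_1+6x_2+8x_3\le5$ |
| $\{1\},\{2,3\}$ | $\{3\}$ | $7x_1+6x_2+6x_3\le4$ |

The usual relaxation imposes only $0\le x_i\le\alpha_i$, $x(N)\le1$ and $\sum_is_ix_i\le n$. Theorem 3 supplies everything it misses, and the RRA checks all of these inequalities at once.

## 6 Tuition and Comparative Statics

Let a unit mass of identical students value college $i$ at $U_i$, value staying home at zero, and pay a fee $c>0$ per application. Admission chances are fixed, and college $i$ must enroll exactly $x_i$, where $x\in\mathcal P$. Tuitions $p\in\mathbb R^N$, possibly negative, *clear the market* if some plan that is optimal at payoffs $U-p$ has enrollment vector $x$.

Colleges are not gross substitutes. Take $\alpha=(\frac14,\frac13,\frac12)$ and $c=5$. At net payoffs $(36,30,28)$, the unique optimal portfolio is $\{1,3\}$. At $(36,30,22)$ it is $\{2,3\}$. So a higher tuition at college 3 wipes out the demand for college 1.

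Prices are nonetheless well behaved. Let $H$ be the pivot portfolio, and let $A_j$ be the largest minimizer in (2), which exists by §A.1. Define
$$w_i(x)=\sum_{j\ge1:\ i\in A_j}\frac{s_j-s_{j+1}}{\rho(H^j)\,\rho(A_j\setminus[1,j])}. \tag{9}$$

**Theorem 4 (Tuitions Move Together).** *(a) For every $x\in\mathcal P$, the tuitions $U-c\,w(x)$ clear the market. For almost every $x$, no others do.*

*(b) If $x\le x'$ are in $\mathcal P$, then $w(x)\le w(x')$. So enlarging any class weakly lowers all of these tuitions.*

*Proof of (a).* By Theorem 1, $p$ clears the market exactly when $x$ maximizes $(U-p)\cdot z-cL(z)$ over $z\in\mathcal P$. That is, $(U-p)/c$ must be a subgradient of $L$ at $x$.

By (2) and (6), $L$ is a maximum of finitely many affine functions, indexed by $H$ and by the sets chosen in (2). The one indexed by the pivot portfolio and the sets $A_j$ is active at $x$, and has slope $w(x)$. Almost every $x$ is an interior point where $L$ is differentiable, and there the subgradient is unique. $\square$

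If $x$ satisfies the ranked inequalities strictly, then $A_j=[1,j]$ and $w=u^H$. The net payoff from attending a college is then a concave, piecewise linear function of its applications per admission $1/\alpha_i$. The kinks are at the pivot colleges. In the first example of §4.1, $w=(5.5,\,4.5,\,3)$.

Chade and Smith observe that the submodularity of their problem defeats the standard monotone methods. Part (b) shows that the dual problem has the opposite structure: the cost $L$ has increasing differences in class sizes.

## 7 Conclusion

With independent admissions and common admission chances, the number of applications needed for any attainable enrollments has an explicit solution. One plan is best for all increasing convex costs of that number. Its pivot student certifies optimality, identifies the binding facet, and sets the prices.

Three extensions remain open here: unequal budgets with free choice among offers, students with different admission chances, and admission chances that respond to the number of applicants. The last would tie the tuition formula to equilibrium models of directed search.

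## A Appendix: Omitted Proofs

### A.1 Ordering the Portfolios: Proof of Theorem 1(a)

Let $\varphi(A)=\log(1-x(A))-\log\rho(A)$. The first term is a concave function of the sum $x(A)$, and the second is additive, so $\varphi$ is submodular. The minimizers in (2) are the minimizers of $\varphi$ among supersets of $[1,j]$. They are closed under union, so there is a largest one, $A_j$. We have
$$r_j=\rho([1,j])\,e^{\varphi(A_j)}. \tag{10}$$

Since $A_{j-1}\cap A_j\supseteq[1,j-1]$, submodularity gives
$$\varphi(A_{j-1}\cup A_j)\le\varphi(A_j)+\varphi(A_{j-1})-\varphi(A_{j-1}\cap A_j)\le\varphi(A_j).$$
Thus $A_0\subseteq A_1\subseteq\dots\subseteq A_N=N$.

Let $K=\{j:j\in A_{j-1}\}$. If $j\in K$, then $A_j=A_{j-1}$, so $r_j=(1-\alpha_j)r_{j-1}$ and *every student applies to $j$*. If $j\notin K$, then $\varphi(A_j)>\varphi(A_{j-1})$ because $A_{j-1}$ is the largest minimizer, so the arc of $j$ has length less than one. Nesting also gives $A_j\setminus[1,j]\subseteq K$.

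Form the blocks $B_0=A_0\subseteq K$ and, for $j\notin K$, $B_j=A_j\setminus A_{j-1}$. The block $B_j$ consists of $j$ and some easier members of $K$. Every list will run through the blocks in order. It remains to order each block.

Fix $j\notin K$. Everyone applies to $A_{j-1}\setminus[1,j-1]$, so the probability of no admission in $A_{j-1}$ is
$$R=r_{j-1}\,\rho(A_{j-1}\setminus[1,j-1])=1-x(A_{j-1}).$$
In the same way, the probability of no admission in $A_{j-1}\cup\{j\}$ is $R\,r_j/r_{j-1}$. So given no admission in $A_{j-1}$, the student holds an offer from $j$ with chance $\beta_j=1-r_j/r_{j-1}$. Independently, she holds an offer from each other $i\in B_j$ with chance $\beta_i=\alpha_i$.

We claim that for $T\subseteq B_j$,
$$1-x(A_{j-1}\cup T)\ \ge\ R\prod_{i\in T}(1-\beta_i),$$
with equality at $T=B_j$. If $j\notin T$, this is $\varphi(A_{j-1}\cup T)\ge\varphi(A_{j-1})$. If $j\in T$, then $A_{j-1}\cup T\supseteq[1,j]$. By (2), the left side is then at least
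$$r_j\,\rho(A_{j-1}\setminus[1,j-1])\,\rho(T\setminus\{j\}),$$
which equals the right side. Equality holds at $T=B_j$ because $A_j$ attains $r_j$.

So $x/R$, restricted to $B_j$, satisfies the hypothesis of Edmonds' proposition. Order $B_j$ by the resulting lottery, independently of everything else, and skip $j$ if it is not in the portfolio. Each $i\in B_j$ then enrolls exactly $x_i$.

For $B_0$, apply the proposition to $x$ with $\beta=\alpha$. Its hypothesis holds because $x\in\mathcal P$ and $\varphi(A_0)=0$. $\square$

### A.2 Unequal Budgets: Proof of Theorem 2

If the rule never runs out, it is a plan that attains $x$. For the converse, take any plan that attains $x$. We may assume that caps are at most $N$.

Just before college $j$, let $y_k$ be the mass of students who have $k$ applications left and no offer. Let $e_k\in[0,y_k]$ be the part of it that applies to $j$. Then $e_0=0$ and $\sum_ke_k=s_jx_j$. The next state is $y^+_k=y_k-e_k+(1-\alpha_j)e_{k+1}$, with $e_{N+1}=0$. Write $y$ for the budget rule's state and $\tilde y$ for the other plan's.

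Let $\mathcal V_j$ be the set of sequences $0=V_0\le V_1\le\dots\le V_N$ whose increments satisfy $m_{k+1}\le(1-\alpha_j)m_k$. Note that $\mathcal V_{j+1}\subseteq\mathcal V_j$. We show by induction that, just before college $j$,
$$y\cdot V\ge\tilde y\cdot V\qquad\text{for all }V\in\mathcal V_j .$$
The initial states coincide. Taking $V=(0,1,\dots,1)$ shows that the rule does not run out at $j$.

Let $V\in\mathcal V_{j+1}$, and put $g_k=V_k-(1-\alpha_j)V_{k-1}$ for $k\ge1$. Then $g_k$ weakly decreases in $k$, and $y^+\cdot V=y\cdot V-\sum_ke_kg_k$. Let $\kappa\ge1$ be the level at which the rule stops recruiting, so that $e_k=y_k$ above $\kappa$ and $e_k=0$ below it.

Define $W_k=V_k$ for $k\le\kappa$, and $W_k=V_k+g_\kappa-g_k$ for $k>\kappa$. The increments of $W$ are $m_k$ up to $\kappa$ and $(1-\alpha_j)m_{k-1}$ afterwards, so $W\in\mathcal V_j$. Then
$$y^+\cdot V=y\cdot W-g_\kappa s_jx_j\ \ge\ \tilde y\cdot W-g_\kappa s_jx_j\ \ge\ \tilde y^+\cdot V .$$
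The last step uses $\tilde e_k(g_\kappa-g_k)\le\tilde y_k\max\{g_\kappa-g_k,0\}$. $\square$

### A.3 The Facets: Proof of Theorem 3

**Validity.** Fix a pattern, and let $\ell\le j<\ell^+$. Then $C_\ell\supseteq[1,j]$, and $C_\ell\setminus[1,j]$ consists of non-leaders, which lie in $Q$. By (2),
$$\frac{r_j}{\rho(Q^j)}\le\frac{1-x(C_\ell)}{\rho(Q\cap C_\ell)}. \tag{11}$$
Taking $H=Q$ in (6) shows that $L(x)\le n$ implies (8).

**Completeness.** The set $\mathcal P_n$ is the convex hull of the enrollment vectors of finitely many deterministic plans. It has full dimension, as it contains $0$ and a point on each positive axis.

Take a facet that is not contained in the boundary of $\mathcal P$. Its relative interior contains a point $x$ interior to $\mathcal P$. Since $L$ is continuous, $L(x)=n$. At this point $A_0=\varnothing$ and $x_1>0$, so $0<Y_1<1$. The blocks of §A.1 partition $N$, and their non-leaders form $K$.

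The pivot portfolio $H$ consists of the $n$ colleges whose arcs contain an integer. It includes college 1 and all of $K$. It omits the last leader, whose arc is shorter than one and ends at an integer, since all later arcs have length one. So these blocks and $Q=H\setminus\{1\}$ form an $n$-pattern.

Every RRA portfolio has $n$ members, and so by (7) it interlaces $Q$. Also $A_j=C_\ell$ for $\ell\le j<\ell^+$, so (11) is an equality. Averaging the equality case of (3) shows that (8) is tight at $x$. A valid inequality that is tight in the relative interior of a facet defines that facet.

**Every pattern gives a facet.** Let $\mu_0<\dots<\mu_{q+1}$ be the first leader, the leaders in $Q$, and the last leader. Form $S$ from all non-leaders together with distinct leaders $d_i\in[\mu_i,\mu_{i+1}]$, for $i=0,\dots,q$. Then $|S|=n$, and $S$ interlaces $Q$.

List $S$ block by block, in any order within blocks. For $\ell\le j<\ell^+$,
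$$\frac{1-x(C_\ell)}{\rho(Q\cap C_\ell)}=\frac{\rho(S\cap C_\ell)}{\rho(Q\cap C_\ell)}=\frac{\rho(S^j)}{\rho(Q^j)} .$$
By Lemma 2, all such lists make (8) tight.

Any consecutive leaders $\ell,\ell^+$ lie in a common interval $[\mu_i,\mu_{i+1}]$. Take $d_{i'}=\mu_{i'}$ for $i'<i$ and $d_{i'}=\mu_{i'+1}$ for $i'>i$. Then $d_i$ can be either $\ell$ or $\ell^+$. This gives two tight portfolios that differ only by that swap.

Suppose $v\cdot x$ is constant on the face. Every block lies wholly in some tight portfolio. Transposing neighbors $i,i'$ in a list changes $v\cdot x$ by a nonzero multiple of $v_i-v_{i'}$, so $v$ is constant on each block.

The swap of $\ell$ and $\ell^+$ then gives a homogeneous linear equation in the values of $v$ on the block of $\ell$ and on later blocks. The coefficient of $v_\ell$ is nonzero, because the swap changes enrollment in that block. So $v$ is determined by its value on the last block, and the face has dimension at least $N-1$. It is a proper face, since (8) is slack at $x=0$.

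**Distinctness and counting.** The coefficients of $x$ in (8) are positive, constant on blocks, and strictly decreasing from block to block. They thus reveal the partition, even up to scale. The ratios of their successive drops, the last being the drop to zero, reveal $\rho(Q\cap B)$ for each block $B$ after the first. So they reveal $Q$.

A pattern has at least two blocks, so (8) is not a multiple of an inequality defining $\mathcal P$. Finally, exactly $N-n+1$ leaders lie outside $Q$. These are the first, the last, and any $N-n-1$ of the other $b-2$. $\square$

### A.4 Comparative Statics: Proof of Theorem 4(b)

Primes denote objects computed at $x'\ge x$.

**Step 1: the sets $A_j$ grow and the targets fall faster.** This is a standard lattice argument (Topkis 1998). The difference
$$\varphi'(A)-\varphi(A)=\log\left(1-\frac{x'(A)-x(A)}{1-x(A)}\right)$$
weakly decreases in $A$. With submodularity, for any sets $A$ and $D$,
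$$\varphi'(A\cup D)-\varphi'(D)\le\varphi(A\cup D)-\varphi(D)\le\varphi(A)-\varphi(A\cap D).$$
Taking $A=A_j$ and $D=A'_j$ gives $A_j\subseteq A'_j$, and hence $K\subseteq K'$. Taking $A=A_j$ and $D=A'_{j-1}$ gives
$$\varphi'(A'_j)-\varphi'(A'_{j-1})\le\varphi(A_j)-\varphi(A_{j-1}).$$
By (10), $r'_j/r'_{j-1}\le r_j/r_{j-1}$ for every $j$.

**Step 2: the pivot portfolio moves to easier colleges.** Fix $j$. Give the circle the positive probability density $\rho(S^{j-1})/r_{j-1}$, and measure arcs in this density starting from $Y_{j-1}$. In the new coordinate, Steps $j,\dots,N$ are the RRA for the colleges $[j,N]$, with targets $r_i/r_{j-1}$.

A change of coordinate preserves the number of completed laps. So by (7), $|H\cap[j,N]|$ is the integer part of the length of this shorter run. The derivation of (6) applies to any targets obeying the inequalities of Lemma 1(b). It shows that this length weakly rises when the targets fall. By Step 1,
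$$|H\cap[j,N]|\le|H'\cap[j,N]|\qquad\text{for all }j. \tag{12}$$

**Step 3: the prices.** Both $H$ and $H'$ contain $K$. Put $G=H\setminus K$ and $G'=H'\setminus K$. These sets also satisfy (12). So $G'$ is at least as large as $G$, and its $k$-th easiest member is at least as easy as that of $G$. Every $m_k$ and $V_k$ in (4) is therefore weakly larger for $G'$, and so $u^G\le u^{G'}$.

Since $A_j\setminus[1,j]\subseteq K$, we have
$$\rho(H^j)\,\rho(A_j\setminus[1,j])=\rho(G^j)\,\rho(K\cap A_j),$$
and likewise with $H'$ and $G'$ in place of $H$ and $G$. Fix $i$. Put $\omega_0=0$, and $\omega_j=\mathbf 1\{i\in A_j\}/\rho(K\cap A_j)$ for $j\ge1$. This sequence weakly increases. By (5) and summation by parts,
$$w_i(x)=\sum_j(\omega_j-\omega_{j-1})\,u^G_j\ \le\ \sum_j(\omega_j-\omega_{j-1})\,u^{G'}_j=\sum_{j\ge1:\ i\in A_j}\frac{s_j-s_{j+1}}{\rho(H'^j)\,\rho(A_j\setminus[1,j])}.$$
Enlarging each $A_j$ to $A'_j$ only adds terms and shrinks denominators. So the last sum is at most $w_i(x')$. $\square$
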